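# The limits of repulsive sampling for Bayesian coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An importance-weighted Bayesian coreset made of independent draws must have size proportional to the number of observations $N$ if its Kullback–Leibler (KL) error is to stay bounded. Repulsive designs, such as stratified, pivotal and determinantal sampling, are the usual remedy for the noise of independent draws. This work determines how much they can help. Consider a regular model with $d\ge2$ parameters in which the direction of the score has a density. For every strongly Rayleigh design of expected size $o(N^{(d-1)/(d+1)})$, both KL divergences tend to infinity in probability, whatever the inclusion probabilities. The threshold is attained by stratifying on the direction of the score. The weights are not the obstacle: a design with positive correlations and uniform inclusion probabilities has vanishing error at an arbitrarily slowly growing size. The lower bound rests on a Kolmogorov–Rogozin inequality for strongly Rayleigh measures.

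## 1 Introduction

A Bayesian coreset is a small weighted subset of the data whose posterior stands in for the full posterior. The earliest constructions draw $M$ points independently and weight them by inverse probabilities [2, 3]. They are cheap and unbiased, and they need no optimization. However, Campbell [1, Sec. 4.1] proved that in regular models their KL error is $\Omega_p(N/M)$, and $\Omega_p(\log(N/M))$ after the best rescaling of the weights. His proof assumes sampling probabilities within constant factors of uniform. Much smaller coresets are available if the weights are optimized [1, 4].

This result leaves open whether the fault lies with the weights or with independence. Outside Bayesian inference, a substantial literature improves importance-weighted coresets by making the draws repel one another. Determinantal point processes provably outperform independent sampling [5, 6], and recent kernels reach mean squared error $M^{-1-2/p}$ for Lipschitz losses on $p$-dimensional data [7]. These are upper bounds on the loss error of particular samplers. To our knowledge, the best posterior accuracy that repulsion can deliver has not been studied.

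This article finds that accuracy for strongly Rayleigh designs, a class containing the standard repulsive samplers. In regular $d$-parameter models:

- every such design needs $M=\Omega(N^{(d-1)/(d+1)})$ for bounded error, with no restriction on its probabilities (Theorem 4.2);
- a simple stratified design attains this size, and the optimal error rate below it for designs with well-spread probabilities (Theorems 4.3 and 6.1);
- independent draws need $M=\Omega(N)$ even when the probabilities are unrestricted (Corollary 4.4);
- with positive correlations, uniform importance weights give vanishing error at an arbitrarily slowly growing size (Theorem 6.2).

A weaker polynomial lower bound holds under negative association alone (Proposition 4.5).

A variance calculation cannot give the lower bounds, since the variance of an importance-weighted sum may come from draws that almost never occur. We instead prove an anti-concentration inequality that involves no moments of the weighted scores (Theorem 3.2). The nearest earlier tools are Knese's use of determinantal representations to bound stable polynomials [8], and the anti-concentration bounds that Michelen and Sahasrabudhe obtain from zero-free regions [9]. Appendix A contains the proofs.

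**Notation.** Limits are taken as $N\to\infty$. We write $Y=\Omega_p(a)$ if for each $\epsilon>0$ there is $c>0$ with $\liminf \mathbb P(Y\ge ca)\ge1-\epsilon$. Norms are Euclidean or operator norms. Positive constants $c,C$ do not depend on $N$ and may change between lines.

## 2 Background

Let $X_1,X_2,\dots$ be i.i.d., with log-likelihoods $\ell_n(\theta)=\log p(X_n\mid\theta)$ on $\Theta\subseteq\mathbb R^d$ and a proper prior $\pi_0$. For weights $w\ge0$, set
$$\ell=\sum_n\ell_n,\qquad \ell_w=\sum_nw_n\ell_n,\qquad \pi\propto e^{\ell}\pi_0,\qquad \pi_w\propto e^{\ell_w}\pi_0 .$$
As in [1], $\underline{\mathrm{KL}}(w)$ and $\overline{\mathrm{KL}}(w)$ are the smaller and the larger of $\mathrm{KL}(\pi\|\pi_w)$ and $\mathrm{KL}(\pi_w\|\pi)$. Both are infinite if $\pi_w$ is improper.

A *design* is a bounded random vector of nonnegative integer counts $(\xi_1,\dots,\xi_N)$, whose law may depend on the data in any way. Its means and importance weights are
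$$q_n=\mathbb E[\xi_n\mid\text{data}]>0,\qquad w_n=\xi_n/q_n .$$
It has *size at most $M$* if $\sum_nq_n\le M$, where $M\ge1$ is deterministic. We write $q(J)=\sum_{n\in J}q_n$.

The design is *strongly Rayleigh* if, given the data, the polynomial $\mathbb E\prod_nz_n^{\xi_n}$ is *stable*: it does not vanish when every $z_n$ has positive imaginary part. Examples include independent draws, Poisson sampling, stratified sampling, and determinantal processes with Hermitian kernels together with their fixed-size versions [10]. Conditional Poisson, Sampford and fixed-order pivotal sampling are also included [11].

Fix an interior point $\theta_0$. Let $g_n=\nabla\ell_n(\theta_0)$, $g=\sum_ng_n$ and $g_w=\sum_nw_ng_n$. We use the following conditions.

- **(C1)** $\mathbb Eg_1=0$ and $\mathbb E\|g_1\|^2<\infty$.
- **(C2)** On a closed ball $U$ around $\theta_0$, the prior has a positive continuous density and $\ell_n$ is twice differentiable. The Hessian is continuous at $\theta_0$, $L_n=\sup_U\|\nabla^2\ell_n\|$ is integrable, and $H=-\mathbb E\nabla^2\ell_1(\theta_0)\succ0$.
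- **(C3)** For each $\delta>0$, $-\log\pi(\|\theta-\theta_0\|>\delta)=\Omega_p(N)$.
- **(C4)** $d\ge2$, $g_n\ne0$ a.s., and $u_n=g_n/\|g_n\|$ has a density on the unit sphere.

Conditions (C1–3) are weaker forms of (A1–5) in [1]. Condition (C4) holds, for example, in logistic regression with a covariate density. If the likelihood depends on $\theta$ only through a function $\eta(\theta)$, so does $d\pi_w/d\pi$. All results then apply with $\eta$ as the parameter.

## 3 Lower bounds on approximation error

The argument has two steps. We first bound how concentrated a sum over a strongly Rayleigh sample can be, and then turn fluctuations of $g_w$ into KL error.

For the first step, hold the data fixed. Let $k$ be the largest possible value of $\sum_{n\ge1}\xi_n$, and add a dummy count $\xi_0=k-\sum_{n\ge1}\xi_n$ with mean $q_0$. For distinct $i,j\in\{0,\dots,N\}$, put $\Gamma_{ij}=-\mathrm{Cov}(\xi_i,\xi_j)$. Part (a) of the next lemma is standard. Part (b) says that covariances control the characteristic function at every frequency.

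**Lemma 3.1 (Characteristic function bound).** *For a strongly Rayleigh design:*

*(a) $\Gamma_{ij}\ge0$, and $\mathbb P(\xi_n=\alpha_n\ \forall n\in J)\le\prod_{n\in J}q_n^{\alpha_n}/\alpha_n!$ for all index sets $J$ and counts $\alpha_n$.*

*(b) For all complex $z_0,\dots,z_N$ of modulus one,*
$$\Big|\mathbb E\prod_{n=0}^Nz_n^{\xi_n}\Big|^2\le\exp\Big(-\sum_{i<j}\Gamma_{ij}|z_i-z_j|^2\Big).$$

Esseen's Fourier argument [12] then extends the Kolmogorov–Rogozin inequality from independent summands to these designs.

**Theorem 3.2.** *Let the design be strongly Rayleigh, and let $a_1,\dots,a_N\in\mathbb R^d$, $a_0=0$ and $r>0$. Then*
$$\sup_v\mathbb P\Big(\Big\|\sum_n\xi_na_n-v\Big\|\le r\Big)\le\frac4{\sqrt{\mathcal E(r)}},\qquad 
\mathcal E(r)=\sum_{0\le i<j\le N}\Gamma_{ij}\min\Big\{1,\frac{\|a_i-a_j\|^2}{r^2}\Big\}.$$

The second step follows the strategy of [1, Sec. 3], which reduces posterior error to score error. Here we cannot assume that the coreset Hessian converges or is definite. Define
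$$T_w=\frac{\|g_w\|}{\sqrt N},\qquad \Lambda_w=\frac1N\sum_nw_nL_n .$$
A coreset fails if its slope $T_w$ is large or its curvature bound $\Lambda_w$ is small.

**Lemma 3.3.** *Assume (C1–3), and let $w\ge0$ satisfy $\mathbb E[w_n\mid\text{data}]=1$.*

*(a) Let $\tau\to\infty$ be deterministic, with $\tau=o(\sqrt N)$. For each $\epsilon>0$ there is $c>0$ such that, outside an event of probability at most $\epsilon+o(1)$,*
$$T_w\ge\tau\quad\Longrightarrow\quad \underline{\mathrm{KL}}(w)\ge c\tau^2\ \text{ and }\ \inf_{\alpha\ge0}\underline{\mathrm{KL}}(\alpha w)\ge c\log\tau .$$

*(b) If $\mathbb P(T_w\le K,\ \Lambda_w\ge1/K)\to0$ for every $K$, then $\underline{\mathrm{KL}}(w)\to\infty$ in probability.*

## 4 Lower bound applications

### 4.1 Minimum coreset size for strongly Rayleigh designs

Take $a_n=g_n/q_n$ in Theorem 3.2, so that $\sum_n\xi_na_n=g_w$. The error is governed by
$$\kappa=\frac N{M^{(d+1)/(d-1)}} .$$

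The exponent has a geometric explanation. Changing $q_n$ changes the length of $a_n$ but not its direction. A cap of directions with radius much below $M^{-1/(d-1)}$ is usually empty, so a sampled point cannot be offset by removing another point from its own cap. This leaves $M$ errors of size $(N/M)M^{-1/(d-1)}$, whose root sum of squares is $\sqrt{N\kappa}$. The next lemma makes this precise.

**Lemma 4.1.** *Assume (C4) and $\kappa\to\infty$, and fix $\epsilon\in(0,1)$. There is $c_\epsilon>0$ such that the following holds a.s. for all large $N$. Every strongly Rayleigh design of size at most $M$ admits a set $G$ of at least $(1-3\epsilon)N$ indices with*
$$\mathcal E(s\sqrt N)\ge\frac14\sum_{i\in G}\min\Big\{q_i,\frac{c_\epsilon\kappa}{s^2N}\Big\}\qquad\text{for all }s>0 .$$

A design could try to evade this bound by giving most points negligible probability. The main theorem shows that this fails too.

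**Theorem 4.2.** *Assume (C1–4). For any strongly Rayleigh designs of size at most $M=o(N^{(d-1)/(d+1)})$,*
$$\underline{\mathrm{KL}}(w)\to\infty\quad\text{in probability.}$$

To obtain a rate, and to allow rescaling, we ask that a positive fraction of the data have a fair chance of selection. This is weaker than (A6) in [1].

- **(P)** For some $\beta>0$, with probability tending to one, at least $\beta N$ indices satisfy $q_n\ge\beta M/N$.

**Theorem 4.3.** *In the setting of Theorem 4.2, suppose that (P) holds and $M\to\infty$. Then*
$$\underline{\mathrm{KL}}(w)=\Omega_p(\kappa),\qquad \inf_{\alpha\ge0}\underline{\mathrm{KL}}(\alpha w)=\Omega_p(\log\kappa).$$

Campbell [1] suggested that probabilities violating (A6) would not rescue independent sampling. The same method confirms this under (C4).

**Corollary 4.4.** *Assume (C1–4). With $M=o(N)$ i.i.d. draws from any positive data-dependent probabilities, $\underline{\mathrm{KL}}(w)\to\infty$ in probability.*

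### 4.2 Minimum coreset size for negatively associated weights

Weights are *negatively associated* if increasing functions of disjoint sets of them have nonpositive covariance [13]. This is weaker than the strongly Rayleigh property [10], but it already excludes polylogarithmic coresets. The weights below need not have the form $\xi_n/q_n$.

**Proposition 4.5.** *Assume (C1–4). Suppose that, given the data, $w\ge0$ is negatively associated, $\mathbb Ew_n=1$, $\mathbb Ew_n^2\le CN/M$ and $\sum_n\mathbb P(w_n>0)\le M$. If $M\to\infty$ and $M=o(N^{(d-1)/(2d)})$, then $\inf_{\alpha\ge0}\underline{\mathrm{KL}}(\alpha w)$ is not $O_p(1)$.*

## 5 Upper bounds on approximation error

Upper bounds require control of the coreset likelihood far from $\theta_0$.

- **(C5)** There is $b:\Theta\to[1,\infty)$ such that, for each $\delta>0$, the class $\{(\ell_1(\theta)-\ell_1(\theta_0))/b(\theta):\|\theta-\theta_0\|\ge\delta\}$ has finite $L^1$ bracketing numbers, and the supremum of its expectations is negative.

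This holds if the ratio has an integrable envelope and extends continuously to a metric compactification of $\Theta$, with negative expectation away from $\theta_0$. For logistic regression take $b=1+\|\theta\|$. For the Cauchy location model take $b=\log(e+|\theta|)$.

Call $w$ *consistent* if $N^{-1}\sum_nw_nf(X_n)\to\mathbb Ef(X_1)$ in probability for each integrable $f$. For consistent weights, only the score needs a rate.

**Lemma 5.1 (Score bound).** *Assume (C1), (C2) and (C5). If $w\ge0$ is consistent and $D_w=\|g_w-g\|/\sqrt N$, then*
$$\overline{\mathrm{KL}}(w)\le O_p(1)\,(D_w+D_w^2)+o_p(1).$$

## 6 Upper bound applications

### 6.1 Direction-stratified coresets

Algorithm 1 combines norm-proportional sampling [3] with classical stratification [14]. Within a stratum, every draw contributes a gradient of the same length, so only the $d-1$ angular coordinates fluctuate. It uses an estimate $\hat\theta=\theta_0+O_p(N^{-1/2})$. Given $\hat\theta$, and with cells taken from a grid on the surface of a cube, it runs in $O(N+M)$ time.

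> **Algorithm 1: Direction-stratified coreset construction**
>
> 1. Compute $y_n=\nabla\ell_n(\hat\theta)$. Replace any zero vector by a vector of length $1/N$.
> 2. Partition the sphere into at most $M/2$ cells of diameter $O(M^{-1/(d-1)})$. If $d=1$, use the two signs.
> 3. Assign $n$ to the cell containing $y_n/\|y_n\|$. Let $S_j$ be the sum of $\|y_n\|$ over cell $j$, and $S=\sum_jS_j$.
> 4. From cell $j$, make $m_j=\lceil MS_j/(2S)\rceil$ independent draws with probabilities $\|y_n\|/S_j$.
> 5. Return the importance weights.

**Theorem 6.1.** *Assume (C1), (C2), (C5), $g_1\ne0$ a.s., and $M\to\infty$. Algorithm 1 is a strongly Rayleigh design with at most $M$ draws, it satisfies (P), and*
$$\overline{\mathrm{KL}}(w)=O_p(\kappa+\sqrt\kappa)+o_p(1),$$
*where $\kappa=0$ if $d=1$.*

Under (C1–5), strongly Rayleigh designs can therefore achieve bounded error **if and only if $M=\Omega(N^{(d-1)/(d+1)})$**. The rate $\kappa$ in Theorem 4.3 is also sharp. The threshold is $N^{1/3}$ for two parameters and $N^{1/2}$ for three, and its exponent approaches one as $d$ grows.

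Both example models in [1] have a one-dimensional identifiable parameter. For them, two strata give vanishing error for every $M\to\infty$.

### 6.2 Block coresets

The last construction has the weights and inclusion probabilities of uniform subsampling. It differs in that points whose scores cancel are selected together. The proof adapts the differencing method of Karmarkar and Karp [15], in the multidimensional form of [16].

**Theorem 6.2.** *Assume (C1), (C2), (C5), and that $g_1$ has a Lebesgue density. Let $M=2^{d+1}m$ for integers $m\to\infty$ with $m=N^{o(1)}$. There is a data-dependent partition of the indices into $K=\lceil N/M\rceil$ blocks of size at most $M$ such that a uniformly chosen block, with weight $K$ on each point, satisfies $\overline{\mathrm{KL}}(w)=o_p(1)$.*

This also shows that (P) cannot simply be dropped from the rescaled bound in Theorem 4.3. Include the best block with certainty, and every other point independently with probability $N^{-2}$. That design is strongly Rayleigh, and rescaling by $K$ gives vanishing error.

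## 7 Conclusions

Strongly Rayleigh sampling reduces the size of an importance-weighted Bayesian coreset from order $N$ to order $N^{(d-1)/(d+1)}$, and no further. Stratification already attains this size. Going below it requires a different kind of dependence or different weights.

The results are asymptotic with $d$ fixed, and Theorem 6.2 is an existence statement. For negatively associated weights, the gap between the exponents $(d-1)/(2d)$ and $(d-1)/(d+1)$ remains open.

## A Proofs

Besides textbook facts, we use three published results.

- **(F1)** The homogenization of a stable polynomial with nonnegative coefficients is stable [10, Thm. 4.5].
- **(F2)** Let $F(s,a,b)$ be a real homogeneous polynomial of degree $k$ with $F(1,0,0)=1$. If $F(\cdot,a,b)$ has only real roots for all real $a,b$, then $F=\det(sI+aA+bB)$ for real symmetric $k\times k$ matrices $A,B$ [17, 18].
- **(F3)** For i.i.d. vectors with a density and finite variance, the central limit theorem holds in total variation (Prokhorov's theorem; see [19]).

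**Proof of Lemma 3.1.** By (F1), $p(z)=\mathbb E\prod_{n=0}^Nz_n^{\xi_n}$ is stable and homogeneous of degree $k$, and $p(\mathbf 1)=1$. For real $v$, stability and conjugation show that $s\mapsto p(s\mathbf 1+v)$ has only real roots. So for any $x,y\in\mathbb R^{N+1}$, (F2) gives
$$p(s\mathbf 1+ax+by)=\det(sI+aA+bB).$$
Set $s=1$, take logarithms, and compare second derivatives at $a=b=0$:
$$\mathrm{Cov}(\xi\cdot x,\xi\cdot y)=\sum_nq_nx_ny_n-\operatorname{tr}AB,\qquad 
\mathrm{Var}(\xi\cdot x)=\sum_nq_nx_n^2-\operatorname{tr}A^2. \tag{1}$$
The second identity also holds for $y$ and $B$.

(a) Take $x=e_i$ and $y=e_j$, allowing $i=j$. Since $\det(sI+A)=p(s\mathbf 1+e_i)>0$ for $s>0$, we have $A\succeq0$, and likewise $B\succeq0$. Thus (1) gives
$$\partial_i\partial_jp(\mathbf 1)=q_iq_j-\operatorname{tr}AB\le q_iq_j .$$
In particular, $\Gamma_{ij}\ge0$. A nonzero derivative of a stable polynomial is stable. So if $q_i>0$, then $\partial_ip/q_i$ is a homogeneous stable generating polynomial whose means are at most $q_0,\dots,q_N$. Induction yields $\partial^\alpha p(\mathbf 1)\le\prod_nq_n^{\alpha_n}$. With $\alpha_n=0$ off $J$, the probability in (a) is at most $\mathbb E\prod_n\binom{\xi_n}{\alpha_n}=\partial^\alpha p(\mathbf 1)/\prod_n\alpha_n!$.

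(b) Write $z=x+iy$ and $V=\mathrm{Var}(\xi\cdot x)+\mathrm{Var}(\xi\cdot y)$. The total count is constant, so each row of the covariance matrix of $\xi$ sums to zero. This gives the Sen–Yates–Grundy identity $V=\sum_{i<j}\Gamma_{ij}|z_i-z_j|^2$. Since $|z_n|=1$ and $\sum_{n=0}^Nq_n=k$, (1) gives
$$\|A+iB\|_F^2=\operatorname{tr}A^2+\operatorname{tr}B^2=k-V.$$
The arithmetic–geometric mean inequality for the squared singular values now shows that
$$|p(z)|^2=|\det(A+iB)|^2\le(1-V/k)^k\le e^{-V}.\qquad\square$$

**Proof of Theorem 3.2.** Assume $\mathcal E=\mathcal E(r)>0$, and let $\zeta\sim\mathcal N(0,r^{-2}I)$. For every $y$,
$$\mathbf 1[\|y\|\le r]\le\sqrt e\,e^{-\|y\|^2/(2r^2)}=\sqrt e\;\mathbb E e^{i\zeta\cdot y}.$$
By Lemma 3.1(b) with $z_n=e^{i\zeta\cdot a_n}$, the probability in question is at most
$$\sqrt e\;\mathbb E\exp\Big(-\sum_{i<j}\Gamma_{ij}\big[1-\cos\zeta\cdot(a_i-a_j)\big]\Big).$$
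Put $\sigma_{ij}=\|a_i-a_j\|/r$ and discard pairs with $\sigma_{ij}=0$. Jensen's inequality, with the probability weights $\Gamma_{ij}\min\{1,\sigma_{ij}^2\}/\mathcal E$, bounds the last display by
$$\sqrt e\,\sup_{\sigma>0}\mathbb E\exp\Big(-\frac{\mathcal E\,(1-\cos\sigma Z)}{\min\{1,\sigma^2\}}\Big),\qquad Z\sim\mathcal N(0,1).$$
By unimodality, the density of $\sigma Z$ modulo $2\pi$ is at most $(\sigma\sqrt{2\pi})^{-1}+(2\pi)^{-1}\le0.56/\min\{1,\sigma\}$. Also $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Integration gives the bound $0.56\sqrt e\,\pi^{3/2}/\sqrt{2\mathcal E}<4/\sqrt{\mathcal E}$. $\square$

From now on we use the local coordinate $t=\sqrt N(\theta-\theta_0)$ and write $B_R=\{\|t\|\le R\}$. By (C1), $T:=\|g\|/\sqrt N=O_p(1)$.

**Lemma A.1.** *Assume (C1–2), and let $w\ge0$ be consistent. There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for each small $\delta$,*
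$$\sup_{\|\theta-\theta_0\|\le\delta}\|N^{-1}\nabla^2\ell_w(\theta)+H\|\le\omega(\delta)+o_p(1). \tag{2}$$
*There are also constants $\delta_0,c,C$, depending only on the model, such that with probability tending to one:*

*(i) $\int e^{\ell_w-\ell_w(\theta_0)}\,d\pi_0\ge cN^{-d/2}$;*

*(ii) if $\pi_w$ is proper, its density in $t$ is at most $Ce^{-c\|t\|^2}$ for $T_w/c\le\|t\|\le\delta_0\sqrt N$.*

*Proof.* Apply consistency to $\nabla^2\ell_n(\theta_0)$ and to $\sup_{\|\theta-\theta_0\|\le\delta}\|\nabla^2\ell_n(\theta)-\nabla^2\ell_n(\theta_0)\|$. The mean $\omega(\delta)$ of the latter tends to zero by dominated convergence. This proves (2).

For small $\delta_0$, Taylor's theorem then gives, with probability tending to one,
$$\frac{g_w\cdot t}{\sqrt N}-C\|t\|^2\le\ell_w(\theta)-\ell_w(\theta_0)\le T_w\|t\|-2c\|t\|^2\qquad(\|t\|\le\delta_0\sqrt N).$$
Integrating the lower bound over the half of $B_1$ where $g_w\cdot t\ge0$ proves (i). The upper bound and (i) give (ii). $\square$

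**Proof of Lemma 3.3.** Apply Lemma A.1 to the full data and use (C3). For deterministic $R\to\infty$ with $R=o(\sqrt N)$, this gives
$$-\log\pi(B_R^c)=\Omega_p(R^2). \tag{3}$$
By the Jensen and Cauchy–Schwarz inequalities,
$$\underline{\mathrm{KL}}(\alpha w)\ge-2\log\int\sqrt{d\pi\,d\pi_{\alpha w}}\ge-2\log\Big(\sqrt{\pi_{\alpha w}(B_R)}+\sqrt{\pi(B_R^c)}\Big). \tag{4}$$

It remains to bound $\pi_{\alpha w}(B_R)$. Let $v$ be a unit vector with $g_w\cdot v=\|g_w\|$, and suppose $B_{R+s}\subseteq U$. On $B_{R+s}$, the derivative of $\ell_w$ along $v$, in the coordinate $t$, is at least $T_w-\Lambda_w(R+s)$. The prior density is bounded above and below on $U$. Hence for all $s,\alpha\ge0$ with $B_{R+s}\subseteq U$,
$$\pi_{\alpha w}(B_R+sv)\ge c\exp\big\{\alpha s\,[T_w-\Lambda_w(R+s)]\big\}\,\pi_{\alpha w}(B_R). \tag{5}$$
Also $\mathbb E\Lambda_w=\mathbb EL_1$, so $\Lambda_w=O_p(1)$.

(a) Choose $A$ with $\mathbb P(\Lambda_w>A)\le\epsilon/2$, and suppose that $\Lambda_w\le A$ and $T_w\ge\tau$. With $s=R=\tau/(4A)$, (5) gives $\pi_w(B_R)\le Ce^{-\tau^2/(8A)}$.

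For the rescaled bound, take $R=\sqrt\tau$ and let $s$ range over the multiples of $3R$ in $[0,\tau/A-R]$. For large $N$ this gives at least $\sqrt\tau/(4A)$ disjoint translates, each with a nonnegative exponent in (5). Thus $\sup_\alpha\pi_{\alpha w}(B_R)\le C/\sqrt\tau$. Both claims now follow from (3) and (4).

(b) Fix $R$ and an integer $j\ge1$, and let $K\ge(4jR)^2$. If $T_w>K$ and $\Lambda_w\le\sqrt K$, then (5) with $s=1$ gives $\pi_w(B_R)\le Ce^{-K+\sqrt K(R+1)}$. If $\Lambda_w<1/K$, the exponents for $s=3R,6R,\dots,3jR$ are all at least $-1$, so $\pi_w(B_R)\le C/j$.

These two cases cover an event of probability at least $1-\mathbb EL_1/\sqrt K-o(1)$. Letting $K$ and then $j$ grow shows that $\pi_w(B_R)\to0$ in probability for each fixed $R$. The same is then true for some slowly increasing $R\to\infty$, and (3) and (4) apply. $\square$

**Proof of Lemma 4.1.** Let $f$ be the density of $u_1$. Call $n$ *regular* if $\|g_n\|\ge\gamma$ and $f(u_n)\le1/\gamma$, where $\gamma>0$ is small enough that this has probability above $1-\epsilon$. There is $C_1\ge1$ such that, for any cap of radius $2\rho$, the probability that $n$ is regular and $u_n$ lies in the cap is at most $C_1\rho^{d-1}$.

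Set $\rho^{d-1}=\epsilon/(4C_1M)$. Since $\kappa\to\infty$, $N\rho^{d-1}$ grows at least as fast as a positive power of $N$. Apply Chernoff's bound on a $\rho$-net of the sphere, and then the Borel–Cantelli lemma. Almost surely, for large $N$, every cap of radius $\rho$ contains at most $2C_1N\rho^{d-1}$ regular directions. By the strong law, there are also at least $(1-\epsilon)N$ regular indices.

Let $J_i=\{j\ge1:\|u_j-u_i\|<\rho\}$. Exchanging the order of summation gives
$$\sum_{i\text{ regular}}q(J_i)\le2C_1N\rho^{d-1}M=\epsilon N/2. \tag{6}$$
Let $G$ consist of the regular $i$ with $q(J_i)\le1/2$ and $q_i\le M/(\epsilon N)$. By Markov's inequality, each condition removes at most $\epsilon N$ indices.

Fix $i\in G$. The counts are nonnegative integers with a constant total, so
$$\sum_{j\in\{0,\dots,N\}\setminus J_i}\Gamma_{ij}=\mathrm{Cov}\Big(\xi_i,\sum_{j\in J_i}\xi_j\Big)\ge\mathbb E\xi_i^2-q_i\,q(J_i)\ge\frac{q_i}2. \tag{7}$$
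Every $j$ in this sum satisfies $\|a_i-a_j\|\ge\rho\|a_i\|/2\ge\gamma\rho/(2q_i)$. For $j\ge1$ this follows from $\|u_i-u_j\|\le2\|a_i-a_j\|/\|a_i\|$, and for $j=0$ it follows from $\rho\le1$. Each pair is counted at most twice, so
$$\mathcal E(s\sqrt N)\ge\frac14\sum_{i\in G}\min\Big\{q_i,\frac{\gamma^2\rho^2}{4q_is^2N}\Big\}\ge\frac14\sum_{i\in G}\min\Big\{q_i,\frac{\epsilon\gamma^2\rho^2}{4Ms^2}\Big\}.$$
Finally, $\rho^2/M$ is a constant multiple of $\kappa/N$. $\square$

**Proof of Theorem 4.2.** We verify the hypothesis of Lemma 3.3(b). Fix $K$. Fix a data sequence for which Lemma 4.1 holds for every rational $\epsilon$, and the empirical law of $(g_n,L_n)$ converges to the true law weakly and in first moment. Almost every sequence qualifies. By dominated convergence, it suffices to prove
$$\mathbb P(T_w\le K,\ \Lambda_w\ge1/K)\to0$$
conditionally on this sequence. By passing to subsequences, we may assume that the empirical law of $Nq_1,\dots,Nq_N$ converges weakly to a law $\lambda$ on $[0,\infty]$.

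*Case 1: $\lambda$ has infinite mean.* Given $A>0$, choose $b$ with $\int\min\{x,b\}\,d\lambda>A+1$. Then $\sum_n\min\{q_n,b/N\}\ge A+1$ for large $N$. Apply Lemma 4.1 with a rational $\epsilon\le1/(3b)$. Eventually $c_\epsilon\kappa/K^2\ge b$, and so
$$\mathcal E(K\sqrt N)\ge(A+1-3\epsilon b)/4\ge A/4 .$$
Theorem 3.2 gives $\mathbb P(T_w\le K)\le8/\sqrt A$, and $A$ is arbitrary.

*Case 2: $\lambda$ has finite mean.* By a diagonal argument, there is a sequence $b_N\to\infty$ such that $I=\{n\ge1:Nq_n\le b_N\}$ satisfies $q(I)\to\int x\,d\lambda$. Since $\lambda(\{\infty\})=0$, only $o(N)$ indices lie outside $I$. Uniform integrability of the empirical laws, $\mathbb Ew_n=1$ and Markov's inequality give
$$\sum_{n\notin I}w_n(\|g_n\|+L_n)=o_p(N). \tag{8}$$

Given $\epsilon>0$, choose a large continuity point $b$ of $\lambda$, so that $J=\{n\ge1:Nq_n\le b\}$ eventually satisfies $q(I\setminus J)\le\epsilon$. With probability at least $1-\epsilon$, no index of $I\setminus J$ is drawn. Fix $\eta>0$. By (8), outside an event of probability $\epsilon+o(1)$, the inequalities $\Lambda_w\ge1/K$ and $T_w\le K$ imply, respectively,
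$$\sum_{n\in J}\xi_n\ge1\qquad\text{and}\qquad\Big\|\sum_{n\in J}\xi_na_n\Big\|\le\eta N .$$
By Lemma 3.1(a) and $q(J)\le b$, the probability that both hold is at most
$$\sum_{j\ge1}\frac1{j!}\sum_{n_1,\dots,n_j\in J}q_{n_1}\cdots q_{n_j}\mathbf 1\big[\|a_{n_1}+\dots+a_{n_j}\|\le\eta N\big]
\le e^b\sup_v q\big(\{n\in J:\|a_n-v\|\le\eta N\}\big).$$

If $n\in J$ and $\|g_n\|\ge\sqrt\eta$, then $\|a_n\|\ge\sqrt\eta N/b$. Two such vectors in one ball of radius $\eta N$ have directions within $4b\sqrt\eta$ of each other. Use $q_n\le b/N$, a finite net of the sphere, and weak convergence. The upper limit of the last display is then at most
$$be^b\Big[\mathbb P(\|g_1\|\le\sqrt\eta)+\sup_u\mathbb P(\|u_1-u\|\le8b\sqrt\eta)\Big],$$
where these two probabilities refer to the law of one observation. By (C4), this tends to zero with $\eta$. Letting $\epsilon\to0$ completes the proof. $\square$

**Proof of Theorem 4.3.** Apply Lemma 4.1 with $\epsilon=\beta/6$. With probability tending to one, at least $\beta N/2$ indices in $G$ have $q_i\ge\beta M/N$. Hence for each $\eta>0$,
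$$\mathcal E(\eta\sqrt{\kappa N})\ge\frac\beta8\min\{\beta M,\ c_\epsilon/\eta^2\}.$$
Theorem 3.2 gives $\limsup\mathbb P(T_w\le\eta\sqrt\kappa)\le C\eta$. Apply Lemma 3.3(a) with $\tau=\eta\sqrt\kappa$, taking $\eta$ small. $\square$

**Proof of Corollary 4.4.** For $M$ i.i.d. draws, $q_0=0$ and $\Gamma_{ij}=q_iq_j/M$. The left side of (7) therefore equals $q_i(1-q(J_i)/M)$.

Repeat the proof of Lemma 4.1 with the constant radius given by $\rho^{d-1}=\epsilon/(4C_1)$. The bound in (6) becomes $\epsilon NM/2$, and we require $q(J_i)\le M/2$ in the definition of $G$. The lemma then holds with $N/M$ in place of $\kappa$. The proof of Theorem 4.2 applies unchanged. $\square$

**Proof of Proposition 4.5.** Given the data, define
$$S(f)=\sum_nw_nf(g_n),\qquad Q_r(f)=\inf_v\mathbb P(|S(f)-v|>r).$$
A union bound gives $Q_{r+r'}(f\pm f')\le Q_r(f)+Q_{r'}(f')$. We claim that
$$Q_{2r}(f_+)\le4Q_r(f). \tag{9}$$

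The sums $Y=S(f_+)$ and $Z=S(f_-)$ are increasing functions of disjoint sets of weights. Let $y,z$ be their medians. We may assume that $\delta=\mathbb P(|Y-Z-v|>r)<1/4$. By negative association, the events $\{Y\ge y,Z\le z\}$ and $\{Y\le y,Z\ge z\}$ each have probability at least $1/4$. This forces $|y-z-v|\le r$. Using negative association again,
$$\delta\ge\mathbb P(Y>y+2r,\ Z\le z)+\mathbb P(Y<y-2r,\ Z\ge z)\ge\tfrac12\mathbb P(|Y-y|>2r),$$
which proves (9).

For $x\in\mathbb R^{d-1}$ and $0<\rho\le1$, consider the function on $\mathbb R^d$
$$h(v)=\Big(\rho v_d-\sum_{j<d}|v_j-x_jv_d|\Big)_+ .$$
It is built from linear forms by a bounded number of sums, differences and positive parts. Thus, uniformly for $x$ in a bounded set,
$$Q_{Cr}(h)\le C\,\mathbb P(\|g_w\|>r\mid\text{data}). \tag{10}$$

For $v_d>0$, $h(v)=v_d\big(\rho-\|(v_1,\dots,v_{d-1})/v_d-x\|_1\big)_+$, and otherwise $h(v)=0$. By (C1), (C4) and Lebesgue differentiation, there is a bounded set $A$ of positive volume such that
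$$\mathbb Eh(g_1)\ge c\rho^d,\qquad \mathbb Eh(g_1)^2\le C\rho^{d+1}$$
for all $x\in A$ and all small $\rho$.

Draw $x$ uniformly from $A$, independently of everything else, and set $\rho^{d-1}=a/M$ for a small constant $a$. The average over $x$ of $\sum_n\mathbb P(w_n>0)\mathbf 1[h(g_n)>0]$ is at most $CM\rho^{d-1}\le1/8$. Also $N\rho^{d-1}\to\infty$. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ over $x$ and the data, the conditional law of $S(h)$ satisfies
$$\mathbb P(S(h)=0)\ge\tfrac12,\qquad \mathbb ES(h)\ge cN\rho^d,\qquad \mathrm{Var}\,S(h)\le\frac{CN}M\sum_nh(g_n)^2\le CN^2\rho^{2d}.$$
The variance bound uses $h\ge0$ and negative association.

By the Paley–Zygmund inequality, $S(h)\ge cN\rho^d/2$ with probability bounded below. Since $S(h)$ is also often zero, $Q_{cN\rho^d/5}(h)$ is bounded below. Now (10) gives $\mathbb P(T_w\ge\tau)\ge c$ for $\tau=c\sqrt N M^{-d/(d-1)}$. The assumptions give $\tau\to\infty$ and $\tau=o(\sqrt N)$, so Lemma 3.3(a) applies. $\square$

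**Proof of Lemma 5.1.** Put $\Delta(\theta)=(\ell_w-\ell)(\theta)-(\ell_w-\ell)(\theta_0)$, and take $\delta_0$ from Lemma A.1. Apply consistency to the endpoints of a sufficiently fine finite bracketing in (C5). With probability tending to one,
$$-CNb(\theta)\le\ell_w(\theta)-\ell_w(\theta_0)\le-cNb(\theta)\qquad(\|\theta-\theta_0\|\ge\delta_0),$$
and the same holds for $\ell$. In particular, both posteriors are proper. The two divergences sum to $\int\Delta\,d(\pi_w-\pi)$, so it suffices to bound $\int|\Delta|\,d(\pi_w+\pi)$.

By Lemma A.1(i), the region $\|\theta-\theta_0\|\ge\delta_0$ contributes at most $CN^{d/2}\sup_{b\ge1}Nbe^{-cNb}=o(1)$.

In the remaining region,
$$|\Delta|\le D_w\|t\|+\eta_N(\|t\|)\|t\|^2,\qquad \eta_N(R)=N^{-1}\sup_{B_R}\|\nabla_\theta^2(\ell_w-\ell)\| .$$
By (2), $\eta_N(R)=o_p(1)$ for fixed $R$, and $\eta_N(\delta_0\sqrt N)\le C$ with probability tending to one. By Lemma A.1(ii), both densities have Gaussian tails beyond $R_0=(T+D_w)/c$. The linear term therefore contributes at most $CD_w(1+R_0)$. For any fixed $R$, the quadratic term contributes at most
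$$2\eta_N(R)R^2+CR_0^2\,\mathbf 1[R_0>R]+Ce^{-cR^2/2}.$$
On the event $T\le cR/2$, the inequality $R_0>R$ implies $R_0\le2D_w/c$. Since $T=O_p(1)$, letting $R\to\infty$ slowly proves the lemma. $\square$

**Proof of Theorem 6.1.** The generating polynomial is a product of linear forms with nonnegative coefficients, so it is stable. The number of draws is $\sum_jm_j\le M$. With probability tending to one,
$$\|y_n-g_n\|\le L_n\|\hat\theta-\theta_0\|+1/N\quad\text{for all }n. \tag{11}$$
Hence $S/N\to\mathbb E\|g_1\|>0$ in probability. Together with (11) and $q_n\ge M\|y_n\|/(2S)$, this gives (P).

Next we check consistency. Fix an integrable $f$ and $A>0$. Call $n$ *good* if $|f(X_n)|\le A$ and $\|y_n\|\ge1/A$. Given the data, the variance of $N^{-1}\sum_{\text{good}}w_nf(X_n)$ is at most
$$N^{-2}\sum_{\text{good}}f(X_n)^2/q_n\le2A^3S/(NM)=o_p(1).$$
The other indices add at most $2N^{-1}\sum_{\text{not good}}|f(X_n)|$ to the conditional mean absolute error. By (11), with probability tending to one, each of them has $|f(X_n)|>A$, $\|g_n\|<2/A$ or $L_n>A$. By the law of large numbers, their contribution is arbitrarily small for large $A$. So $w$ is consistent.

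Each draw from cell $j$ adds to $\sum_nw_ny_n$ a unit vector from that cell, multiplied by $S_j/m_j$. If $\rho$ is the largest cell diameter, independence gives
$$\mathbb E\Big[\Big\|\sum_n(w_n-1)y_n\Big\|^2\ \Big|\ \text{data}\Big]\le\rho^2\sum_{j:S_j>0}\frac{S_j^2}{m_j}\le\frac{2\rho^2S^2}M=O_p(N\kappa).$$
Replacing zero gradients changes $\sum_n(w_n-1)y_n$ by $O_p(1)$. By (2), moving from $\hat\theta$ to $\theta_0$ changes $\nabla(\ell_w-\ell)$ by $o_p(N)\|\hat\theta-\theta_0\|=o_p(\sqrt N)$. Therefore $D_w=O_p(\sqrt\kappa)+o_p(1)$, and Lemma 5.1 applies. $\square$

**Proof of Theorem 6.2.** The construction may use $\theta_0$ and auxiliary randomness. Indeed, the partition minimizing the block average of $\min\{1,\overline{\mathrm{KL}}\}$ depends only on the data and does at least as well.

If $M$ does not divide $N$, put the last $N\bmod M$ observations in one block, which is chosen with probability $1/K=o(1)$. Split the rest into consecutive groups of $m$. We merge groups in pairs $d+1$ times.

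Say that a list of $n$ random vectors has *scale $\sigma$* if it can be coupled to agree, in all but $o_p(n)$ places, with $\sigma Z_1,\dots,\sigma Z_n$, where the $Z_i$ are i.i.d. with a fixed symmetric density. By (F3), the score sums of the initial groups have scale $\sqrt m$. Set $\rho=N^{-1/(2d+1)}$. In every round $n=N^{1-o(1)}$, so $n\rho^d\to\infty$.

*The first $d$ rounds.* Suppose the current sums have scale $\sigma$. Averaging a density over lattice cubes of side $\rho$ changes it by $o(1)$ in $L^1$. We may therefore replace all but $o_p(n)$ of the $Z_i$ by i.i.d. vectors $\rho(k_i+V_i)$. Here $k_i\in\mathbb Z^d$ has the law $(p_k)$ of the lattice point nearest to $Z_1/\rho$, and $V_i$ is uniform on $[-\frac12,\frac12]^d$ and independent of $k_i$.

Let $n_k=\#\{i:k_i=k\}$. For each fixed $A$ and large $N$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_k|n_k-np_k|\le\sqrt{n(3A/\rho)^d}+2n\,\mathbb P(\|Z_1\|_\infty>A).$$
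Hence
$$\sum_k|n_k-np_k|=o_p(n). \tag{12}$$
Since $p_k=p_{-k}$, we can pair the indices, using only the $k_i$, so that $k_i+k_j=0$ for all but $o_p(n)$ pairs. The merged sums agree in all but $o_p(n)$ places with the i.i.d. vectors $\sigma\rho(V_i+V_j)$. They therefore have scale $\sigma\rho$.

*The last round.* The scale is now $\sigma=\sqrt m\rho^d$. The target sum $g/K$ has norm $O_p(M/\sqrt N)=o_p(\sigma)$. Let $k^*$ be the lattice point nearest to $g/(K\sigma\rho)$, so that $\rho k^*=o_p(1)$. Symmetry and continuity of translation in $L^1$ give $\sum_k|p_k-p_{k^*-k}|=o_p(1)$. By (12), we can pair all but $o_p(n)$ indices so that $k_i+k_j=k^*$.

Thus all but an $o_p(1)$ fraction of the final blocks have score sum within $C\sigma\rho$ of $g/K$. For these blocks,
$$\|g_w-g\|\le CK\sqrt m\,\rho^{d+1}\le CN^{d/(2d+1)}=o(\sqrt N),$$
so $D_w=o_p(1)$.

Finally, let $f$ be integrable. Each full block is a union of $2^{d+1}$ initial groups. The average over these blocks of $|\text{block mean of }f-\mathbb Ef|$ is therefore at most the corresponding average over groups. The latter tends to zero in expectation, by the law of large numbers in $L^1$. Since $KM/N\to1$, the weights are consistent, and Lemma 5.1 completes the proof. $\square$
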